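\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\M{\mathcal M}
\def\Lang{\mathcal L}
\def\E{\mathbb E}
\def\cl{\operatorname{cl}}
\def\ov{\operatorname{ov}}
\def\bc{\operatorname{bc}}
\def\diag{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform testing of hidden Markov hypotheses is almost as easy as testing their hardest pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One finite-valued sample of length $n$ is observed, and it has to be attributed to one of two families $H_0$, $H_1$ of stationary hidden Markov processes with at most $k$ states. The families are arbitrary: no mixing, positivity, identifiability or convexity is assumed. We prove that if every element of $H_0$ can be told from every element of $H_1$ with error $\delta$, then the generalized likelihood ratio test has error at most $\delta(\log(8n/\delta))^C$ uniformly on $H_0\cup H_1$, where $C$ is polynomial in $k$ and in the size of the alphabet. We also show that the sample size of the best uniform test is within a $\log\log$ factor of that of the hardest pair. For fixed $k$ and hypotheses separated by $\epsilon$ in Bhattacharyya rate, the worst-case sample size has exact order $\epsilon^{-1}\log\log(1/\epsilon)$. The iterated logarithm is needed already with two hidden states.
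\end{abstract}

\section{Introduction}
Suppose that $X_1,\dots,X_n$ take values in a finite alphabet $A$, and that their distribution is a stationary process from one of two known families, $H_0$ or $H_1$. A test has to name the family. Ryabko \cite{Ryabko:uni} showed that one can sometimes guarantee a small error at a finite sample size without any assumption on mixing: it is enough that the families be disjoint, compact and closed under ergodic decomposition. His proof is by compactness, and gives no value for the sample size. He also showed that separation in the distributional distance does not provide such a guarantee, and suggested that hypotheses should be stated in terms of a stronger distance. In this paper we determine the sample size, and a suitable distance, for all hypotheses that consist of finite-state processes.

{\bf Consistency.} Let $n(\alpha)$ be the least sample size at which some test errs with probability at most $\alpha$ under every element of $H_0\cup H_1$. A {\em uniformly consistent} test exists if and only if $n(\alpha)$ is finite for all $\alpha>0$. The problem cannot be easier than deciding between one known $\rho\in H_0$ and one known $\xi\in H_1$. For general stationary processes it can be much harder, and even unsolvable, because the test must also separate mixtures over $H_0$ from mixtures over $H_1$. Our question is how much harder it can be for hidden Markov processes.

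\noindent{\bf The results.} The answer is that it is hardly harder at all. Let $\delta_n$ be the least possible sum of the two error probabilities for the hardest pair $(\rho,\xi)\in H_0\times H_1$ at sample size $n$. The test $\phi_{H_0,H_1}$ that we consider outputs the hypothesis with the larger maximized likelihood.

\noindent{\bf Theorem.} Let $H_0,H_1$ be any sets of stationary hidden Markov processes with at most $k$ states. Every test has worst-case error at least $\delta_n/2$, and $\phi_{H_0,H_1}$ has worst-case error at most $\delta_n(\log(8n/\delta_n))^C$. A uniformly consistent test exists if and only if $\delta_n\to0$. If $\delta_m\le\alpha/(480k)$ and $\alpha\le1/2$, then
$$
n(\alpha)\le Cm\big(\log\log 8m+\log(1/\alpha)\big).
$$
Here $C$ is bounded by a polynomial in $k|A|$, and depends on nothing else.

Neither the power of $\log n$ nor the factor $\log\log m$ can be removed. The bounds are uniform over the whole parameter space, including reducible, periodic, slowly mixing and non-identifiable models. They follow from a fact about the likelihood itself. As a function of the parameters, the likelihood of a sample is a polynomial of degree about $n$. We show that the parameter space splits into $(\log n)^C$ pieces, not depending on the sample, on each of which the log-likelihood of a typical sample is approximately a polynomial of degree $(\log n)^C$ in the logarithms of the parameters.

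\noindent{\bf Prior work.} Conditions for the existence of consistent tests for stationary processes are given in \cite{Ryabko:uni,Ryabko:book}; relations between the notions of consistency are studied in \cite{Yao:weak,Yao:uni}. The exact minimax error is expressed by the distance between the convex hulls of the hypotheses \cite{Kraft:55,Larsson:26}. Our theorem says that, for hidden Markov processes, passing to convex hulls changes little. For i.i.d.\ data, composite problems are reduced to pairs by the method of Le Cam and Birg\'e \cite{LeCam:73,Birge:83}, which requires a bound on the local metric entropy of the model.

The general tool available for hidden Markov hypotheses is universal coding \cite{Kieffer:93,Gassiat:03}. It loses a power of $n$ in the error probability, and therefore says nothing until $\delta_n$ is smaller than a negative power of $n$. Classical likelihood theory does not apply, since the likelihood ratio statistic can diverge even with two states \cite{Gassiat:00}. Iterated-logarithm bounds for this statistic, at a fixed true distribution, were proved for Markov chains in \cite{vanHandel:11} and for i.i.d.\ mixtures in \cite{Gassiat:13}; both papers point to the hidden Markov case as the difficult one. Minimax rates near independence are known for two hidden states \cite{Abraham:21}. The Bhattacharyya rate was used for Markov chains by Kazakos \cite{Kazakos:78}, and in \cite{Daskalakis:18,Cherapanamjeri:19} for testing the identity of a fully observed symmetric chain.

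Several ideas in the proof have predecessors. Lemma~\ref{l:jets} is a finite-time, quantitative relative of the decomposition of an inhomogeneous chain into ``jets'' \cite{Blackwell:45,Sonin:08}. The induction in Lemma~\ref{l:main} was suggested by the inductions on width used for branching programs \cite{Steinberger:13,Chattopadhyay:18}, and it bounds determinants by non-colliding paths in the manner of \cite{Karlin:59}. The lower bound mixes over scales, as is usual in adaptive testing \cite{Spokoiny:96}.

\section{Preliminaries}\label{s:prel}
Fix a finite alphabet $A$ with $|A|\ge2$, and an integer $k\ge2$. We write $X_{1..n}$ for $X_1,\dots,X_n$ and $\rho(w)$ for $\rho(X_{1..|w|}=w)$. A {\em subword} always consists of consecutive letters. Logarithms are natural. The letter $C$, and the constants implied by $O(\cdot)$, stand for quantities that depend only on $k$ and $|A|$ and are bounded by a fixed polynomial in $k|A|$. Their values may change from one occurrence to the next, and we make no attempt to optimize them.

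A {\bf source} $\theta$ consists of a probability row vector $\pi$ on $k$ states and of nonnegative $k\times k$ matrices $\theta_x$, $x\in A$, whose sum is stochastic. The hidden state $Z_0$ has distribution $\pi$, and from $Z_{t-1}=i$ the source emits $X_t=x$ and moves to $Z_t=y$ with probability $\theta_x(i,y)$. With $\theta_w:=\theta_{w_1}\cdots\theta_{w_{|w|}}$, the output process is $\rho_\theta(w)=\pi\theta_w\mathbf 1$. Let $\M_k$ be the set of all $\rho_\theta$ for which $\pi$ is invariant under $\sum_x\theta_x$. It contains every stationary hidden Markov process with at most $k$ states, whether the emissions are attached to states or to transitions.

Closures are taken in the topology of the distributional distance, that is, of convergence of $\rho(w)$ for each $w$. The set $\M_k$ is compact. Each of its elements has at most $k$ ergodic components, which come from the closed classes of the hidden chain.

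The {\bf overlap} of two processes at sample size $n$ is
$$
\ov_n(\rho,\xi):=\sum_{w\in A^n}\min\{\rho(w),\xi(w)\}.
$$
It is the least sum of the two error probabilities in testing $\rho$ against $\xi$, and it does not increase with $n$. Directly from the definition,
\begin{equation}\label{eq:five}
\rho\{w\in A^n:\ \xi(w)\ge\rho(w)/5\}\le5\ov_n(\rho,\xi).
\end{equation}
For nonempty $H_0,H_1\subset\M_k$ put
$$
\delta_n:=\sup_{\rho\in H_0,\ \xi\in H_1}\ov_n(\rho,\xi),\qquad m(\alpha):=\inf\{n\ge1:\delta_n\le\alpha\}.
$$

A {\bf test} is a map $\phi$ from words to $\{0,1\}$. Its {\bf error} at sample size $n$ is the supremum of $\rho(\phi(X_{1..n})\ne i)$ over $i\in\{0,1\}$ and $\rho\in H_i$. The test is {\bf uniformly consistent} if its error tends to $0$. As above, $n(\alpha)$ is the least $n\ge1$ at which some test has error at most $\alpha$.

\section{Main results}\label{s:main}
The {\bf likelihood ratio test} is
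$$
\phi_{H_0,H_1}(X_{1..n}):=\begin{cases}0&\text{if }\sup_{\rho\in H_0}\rho(X_{1..n})>\sup_{\xi\in H_1}\xi(X_{1..n}),\\1&\text{otherwise.}\end{cases}
$$

\begin{theorem}[error of uniform testing]\label{th:error}
Let $H_0,H_1\subset\M_k$. Every test has error at least $\delta_n/2$ at sample size $n$. If $\delta\in(0,1]$ and $\delta_n\le\delta$, then the error of $\phi_{H_0,H_1}$ is at most $\delta\,(\log(8n/\delta))^C$.
\end{theorem}

If $\delta_n$ decreases very slowly, this bound is uninformative. The next theorem covers all cases, by comparing likelihoods block by block.

\begin{theorem}[sample size of uniform testing]\label{th:size}
Let $H_0,H_1\subset\M_k$ and $0<\alpha\le1/2$, and put $m:=m(\alpha/(480k))$. Then
$$
m(2\alpha)\le n(\alpha)\le Cm\big(\log\log8m+\log(1/\alpha)\big).
$$
A uniformly consistent test exists if and only if $\delta_n\to0$. This happens if and only if no element of $\cl H_0$ shares an ergodic component with an element of $\cl H_1$.
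\end{theorem}

Both theorems rest on the following one. Seen from the true process, any set of hidden Markov alternatives has only polylogarithmically many essentially different members.

\begin{theorem}[finite reduction]\label{th:net}
Let $\rho\in\M_k$, $H\subset\M_k$, and let $M\ge8$ be an integer. There are a set $H'\subset H$ with $|H'|\le(\log M)^C$ and a map $\xi\mapsto\xi'$ from $H$ to $H'$ such that, with $\rho$-probability at least $1-1/M$,
\begin{equation}\label{eq:net}
\xi(w)\le4\xi'(w)+\rho(w)/M
\end{equation}
for all $\xi\in H$ and all subwords $w$ of $X_{1..M}$.
\end{theorem}

All proofs are given in Section~\ref{s:proofs}.

\section{Examples}\label{s:ex}
Stationary Markov processes of order $r$ lie in $\M_k$ with $k=|A|^r$. Theorem~\ref{th:size} thus supplies a sample size for the Markov examples of \cite{Ryabko:uni}, without requiring the hypotheses to be closed or closed under ergodic decomposition.

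By \cite[Proposition 1]{Ryabko:uni}, a process cannot be tested uniformly against a ball, in the distributional distance, around another process. When both are i.i.d., the processes used to show this have two hidden states. So a different notion of separation is needed even inside $\M_2$. Define
$$
\bc_n(\rho,\xi):=\sum_{w\in A^n}\sqrt{\rho(w)\xi(w)},\qquad
\beta(\rho,\xi):=\liminf_{n\to\infty}-\frac1n\log\bc_n(\rho,\xi).
$$
The coefficient $\bc_n$ does not increase with $n$, and $\bc_n^2/2\le\ov_n\le\bc_n$. The {\em Bhattacharyya rate} $\beta$ is not a metric, and it describes only the asymptotic behaviour of one pair. Nevertheless, it gives uniform guarantees at finite sample sizes.

\begin{corollary}\label{cor:rate}
Let $0<\epsilon\le1$, $0<\alpha\le1/2$, and let $H_0,H_1\subset\M_k$ satisfy $\beta(\rho,\xi)\ge\epsilon$ for all $\rho\in H_0$, $\xi\in H_1$. Then $\phi_{H_0,H_1}$ has error at most $\alpha$ for all
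$$
n\ge C\,\frac{\log\log(8/\epsilon)+\log(1/\alpha)}{\epsilon}.
$$
\end{corollary}

For instance, $H_0$ may say that the process is i.i.d., or is reversible, or has a representation with fewer states, and $H_1$ may consist of all elements of $\M_k$ that are $\epsilon$-separated from $H_0$. The dependence on $\epsilon$ and $\alpha$ is optimal.

\begin{proposition}\label{pr:lower}
There is an absolute constant $c>0$ with the following property. Let $\rho_0$ be fair coin tossing and $H_0=\{\rho_0\}$. For every small enough $\epsilon$ there is a finite set $H_1\subset\M_2$ of ergodic processes with $\beta(\rho_0,\xi)\ge\epsilon$ for all $\xi\in H_1$, such that for all $\alpha\le1/4$
$$
n(\alpha)\ge c\,\frac{\log\log(1/\epsilon)+\log(1/\alpha)}{\epsilon}.
$$
Moreover, for arbitrarily large $n$ there is $H_1\subset\M_2$ for which $\delta_n\le(\log n)^{-c}$, while every test has error greater than $1/4$.
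\end{proposition}

Finally, apply Theorem~\ref{th:error} to $H_0=\{\rho\}$ and $H_1=\{\xi\in\M_k:\ov_n(\rho,\xi)\le\delta\}$.

\begin{corollary}\label{cor:mle}
Let $H\subset\M_k$ be closed and let $\hat\rho$ maximize the likelihood of $X_{1..n}$ over $H$. For every $\rho\in H$ and $\delta\in(0,1]$,
$$
\rho\big(\ov_n(\rho,\hat\rho)\le\delta\big)\le\delta\,(\log(8n/\delta))^C.
$$
\end{corollary}

Two processes with overlap above $\delta$ are confused by every procedure with probability above $\delta/2$. Thus, in any such model and whatever quantity is being estimated, maximum likelihood attains the two-point lower bound at each $\rho$, up to a factor two in the accuracy and a polylogarithmic factor in the probability of failure.

\section{Proofs}\label{s:proofs}
Theorem~\ref{th:net} requires five lemmas. In them $N$ is an integer and $\ell:=\log N$. We assume that $\ell$ exceeds a sufficiently large polynomial in $k|A|$; in particular, each $O(1)$ below is at most $\ell^{1/4}$.

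A source has $D:=k^2|A|+k$ parameters, the entries of $\pi$ and of the $\theta_x$. Let $\Theta$ be the set of sources, stationary or not, all of whose parameters are positive multiples of $1/N$. Then $|\Theta|\le N^D$. Let $\theta\in\Theta$, let $w$ be nonempty and let $h$ be a positive vector. By considering the first and the last letter of $w$ we get
\begin{equation}\label{eq:ratio}
\max_i(\theta_wh)(i)\le N\min_i(\theta_wh)(i),\qquad
\max_{i,y}\theta_w(i,y)\le N^2\min_{i,y}\theta_w(i,y).
\end{equation}

Call a real function on $B\subset\Theta$ {\em $a$-tame} if, for every integer $b\ge1$, it is within $N^{-b}$ on $B$ of a polynomial of degree at most $((a+b)\ell)^a$ in the logarithms of the $D$ parameters. This property is preserved by adding a constant, by increasing $a$ and by shrinking $B$. Call a nonempty word $w$ {\em $a$-tame} on $B$ if all the functions $\log\theta_w(i,y)$ are. Single letters are $1$-tame.

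\begin{lemma}[tame functions]\label{l:tame}
Let $B\subset\Theta$ and $1\le a\le\ell-1$.

(i) A linear combination of $a$-tame functions whose coefficients have absolute sum at most $N$ is $(a+1)$-tame.

(ii) Let $\Phi$ be holomorphic and bounded by $N$ on $\{z\in\mathbb C^m:\max|z_i|<\gamma\}$, where $\gamma\ge1/N$, and let it be real at real points. If $F_1,\dots,F_m$ are $a$-tame and bounded by $\gamma/2$, then $\Phi(F_1,\dots,F_m)$ is $(a+5)$-tame.

(iii) There is a partition of $B$ into at most $\ell^{Ca}$ cells, depending only on $B$ and $a$, such that every $a$-tame function bounded by $\ell^{10}$ on $B$ oscillates by at most $\ell^{-10}$ on each cell.
\end{lemma}
\begin{proof}
For (i), approximate each function within $N^{-b-1}$.

For (ii), apply Cauchy's estimates on complex lines. On $\{\max|z_i|\le2\gamma/3\}$ the homogeneous part of $\Phi$ of degree $s$ is bounded by $N(2/3)^s$, and $\Phi$ is $3N^2$-Lipschitz for the maximum norm. Replace each $F_i$ by a polynomial within $N^{-b-3}$, and truncate the series of $\Phi$ at degree $5(b+1)\ell$. Each operation costs at most $N^{-b}/2$, and the resulting degree is at most $5(b+1)\ell((a+b+3)\ell)^a$.

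For (iii), consider the restrictions to $B$ of the polynomials of degree at most $d:=((a+1)\ell)^a\le\ell^{2a}$. They form a space of dimension $m\le(d+1)^D$. Choose $\theta^1,\dots,\theta^m\in B$ so as to maximize the absolute determinant of the values of a basis. By Cramer's rule there are elements $p_i$ of this space with $|p_i|\le1$ on $B$ such that every element satisfies $p=\sum_ip(\theta^i)p_i$.

Cut $[-1,1]$ into intervals of length at most $\ell^{-21}/m$, using at most $4m\ell^{21}$ points that are not values of any $p_i$ on $B$. Classify the points of $B$ by the intervals containing $p_1,\dots,p_m$. Warren's theorem \cite{Warren:68} states that $s\ge D$ polynomials of degree at most $d$ in $D$ variables take at most $(4eds/D)^D$ sign patterns without zeros. So there are at most $\ell^{Ca}$ cells. A function as in (iii) is within $1/N$ of some $p$ bounded by $2\ell^{10}$, so it oscillates on a cell by at most $2\ell^{-11}+2/N\le\ell^{-10}$.
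\end{proof}

We call the partition in (iii) the {\em refinement} of $B$ at level $a$. It is important that one refinement serves all tame functions at once, whichever sample they come from.

\begin{lemma}[sums of short products]\label{l:sum}
Let $Z(\theta)=\sum_{S}c_S\exp\sum_{p\in S}F_p(\theta)$, where $S$ ranges over finitely many finite sets of indices, $c_S>0$ are constants, and the $F_p$ are $a$-tame and bounded by $\ell^{10}$ on $B$. Let $\E_\theta$ denote expectation when $S$ is drawn with probability proportional to its term. If $\E_\theta\exp(|S|/\ell^9)\le3/2$ for all $\theta\in B$, then $\log Z$ is $(a+5)$-tame on each cell of the refinement of $B$ at level $a$.
\end{lemma}
\begin{proof}
Pick $\theta'$ in the cell. Put $z_p=F_p(\theta)-F_p(\theta')$, so that $|z_p|\le\ell^{-10}$ on the cell and $Z(\theta)/Z(\theta')=\E_{\theta'}\exp\sum_{p\in S}z_p$. For complex $z_p$ with $|z_p|<\ell^{-9}$ this expectation is within $1/2$ of $1$. Apply Lemma~\ref{l:tame}(ii) to its logarithm.
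\end{proof}

From now on we leave the level $a$ implicit. Each use of these two lemmas raises it by at most $5$, and can be made for any number of functions simultaneously. We record two special cases.
\begin{itemize}
\item[(T1)] A concatenation of at most $\ell^8$ tame words $w_t$ is tame after a refinement. Indeed, expand the product of the matrices $\theta_{w_t}/\theta_{w_t}(1,1)$, the logarithms of whose entries are bounded by $2\ell$ by \eqref{eq:ratio}.
\item[(T2)] If $w$ is tame, then $\log\rho_\theta(w)$ is tame after a refinement. Here expand $\pi\theta_w\mathbf1/\theta_w(1,1)$.
\end{itemize}

A set of words is {\em hereditary} if it contains the empty word and all subwords of its elements. The next lemma is the only one of the five whose proof uses the law of the sample directly.

\begin{lemma}[few time scales]\label{l:clock}
Let $\rho\in\M_k$, and let a hereditary set $\Lang_\theta$ be given for each $\theta\in\Theta$. There is a partition of $\Theta$ into at most $\ell^{2k}$ classes such that the following holds with $\rho$-probability at least $1-N^{-2}$. Whenever $\theta,\theta'$ are in the same class, every subword of $X_{1..N}$ that belongs to $\Lang_\theta$ is a concatenation of at most $\ell^2$ pieces, each a letter or a word of $\Lang_{\theta'}$.
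\end{lemma}
\begin{proof}
Remove from each $\Lang_\theta$ the words longer than $N$, and fix a source for $\rho$. Start it at the state $z$, and let $V$ be the number of $t\ge0$ with $Z_t=z$ and $X_{1..t}\in\Lang_\theta$. Then $1\le V\le N+1$. Let $G_\theta(z)$ be an integer median, so that $\Pr(V\ge G_\theta(z))\ge1/2\ge\Pr(V>G_\theta(z))$. Classify $\theta$ by the $k$ numbers $\lfloor\log_2G_\theta(z)\rfloor$.

Put $R=\lfloor\ell^2/2\rfloor$ and $q=\lfloor R/(8k)\rfloor$. Fix $t_0<N$ and $\theta'$. Let $t_{i+1}$ be the first time $t$ at which $X_{t_i+1..t}\notin\Lang_{\theta'}$. By the strong Markov property, with conditional probability at least $1/2$ the interval $[t_i,t_{i+1})$ contains at least $G_{\theta'}(Z_{t_i})$ visits to $Z_{t_i}$. Except with probability $e^{-R/8}$, this happens for at least $R/4$ of the first $R$ intervals. In that case some state $z$ is visited at least $RG_{\theta'}(z)/(4k)$ times in $[t_0,t_R)$. This is more than $qG_\theta(z)$ for every $\theta$ in the class of $\theta'$.

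On the other hand, fix $\theta$ and $z$. Starting from a visit to $z$, the probability that there are $G_\theta(z)$ further visits, and that the word emitted up to the last of them is in $\Lang_\theta$, is at most $1/2$. So, except with probability $2^{-q}$, there is no $t$ such that $X_{t_0+1..t}\in\Lang_\theta$ and $[t_0,t]$ contains more than $qG_\theta(z)$ visits to $z$.

The exceptional events have total probability at most $N^{D+1}(e^{-R/8}+k2^{-q})\le N^{-2}$. Outside them, $X_{t_0+1..t}\in\Lang_\theta$ implies $t<t_R$. Each $X_{t_i+1..t_{i+1}}$ is a word of $\Lang_{\theta'}$ followed by a letter, so at most $2R$ pieces are needed.
\end{proof}

For a $k\times k$ matrix $T$ define
$$
\|T\|_r:=\max_{|I|=r}\ \sum_{|J|=r}|\det T(I,J)|\quad(1\le r\le k),\qquad\|T\|_{k+1}:=0,
$$
where $T(I,J)$ is the submatrix with rows $I$ and columns $J$. By the Cauchy--Binet formula, $\|\cdot\|_r$ is submultiplicative. If $T$ is stochastic, the sum over $J$ is at most the probability that $r$ independent moves from the states of $I$ end in distinct states. In particular, $\|T\|_r\le1$.

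\begin{lemma}[jets]\label{l:jets}
Let $1\le r\le k$ and $L+2\le N$. Let $T_0,\dots,T_{L+1}$ be stochastic matrices with $\|T_t\|_{r+1}\le N^{-4}$ for all $t$, and $\|T_0\cdots T_{L+1}\|_r>1-1/\ell$. Then
$$
T_t=\sum_{j=1}^ru_t^jv_t^j+R_t,
$$
with nonnegative column vectors $u_t^j$, probability row vectors $v_t^j$ and nonnegative matrices $R_t$. Moreover, there are $\sigma_t\ge0$ with $\sum_t\sigma_t\le1/(10k)$ such that
$$
\|R_t\|_1\le\sigma_t,\qquad v_{t-1}^ju_t^j\ge1-\sigma_t\qquad(1\le t\le L+1,\ 1\le j\le r).
$$
\end{lemma}
\begin{proof}
The product $T_0\cdots T_{L+1}$ has $r$ rows whose pairwise inner products are below $1/\ell$. Partition the states into sets $E^1,\dots,E^r$ according to which of these rows is largest. The $j$th row has entries at most $\ell^{-1/2}$ outside $E^j$. For $-1\le t\le L+1$ let
$$
f_t^j=T_{t+1}\cdots T_{L+1}\mathbf1_{E^j},\qquad b_t^j=\max_if_t^j(i),\qquad S_t^j=\{i:f_t^j(i)>2/3\}.
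$$
The sets $S_t^1,\dots,S_t^r$ are disjoint. The numbers $b_t^j$ do not decrease in $t$, and $1\ge b_t^j\ge1-k\ell^{-1/2}\ge11/12$. Hence the numbers $\epsilon_t:=N^{-2}+\sum_j(b_t^j-b_{t-1}^j)$ have sum $O(\ell^{-1/2})$.

Let $\mu_t^j$ be the row of $T_t$ at a maximum point of $f_{t-1}^j$. The function $b_t^j-f_t^j$ is nonnegative, and is at least $1/4$ outside $S_t^j$. Its mean is $b_t^j-b_{t-1}^j$ under $\mu_t^j$, and $b_t^j-b_{t-2}^j$ under $\mu_{t-1}^jT_t$. Therefore
\begin{equation}\label{eq:leak}
\mu_t^j(S_t^j)\ge1-4\epsilon_t,\qquad(\mu_{t-1}^jT_t)(S_t^j)\ge1-4(\epsilon_{t-1}+\epsilon_t).
\end{equation}

Fix $t$ and omit it from the notation. The matrix $G=(\mu^j(S^{j'}))_{j,j'}$ is the identity up to $O(\epsilon)$. Define $(c_1(i),\dots,c_r(i)):=(T(i,S^1),\dots,T(i,S^r))G^{-1}$, so that $c_j(i)=T(i,S^j)+O(\epsilon)$. Evaluate the rows $\mu^1,\dots,\mu^r,T(i,\cdot)$ on the sets $S^1,\dots,S^r,\{y\}$. The resulting square matrix has determinant
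$$
\det G\cdot\Big(T(i,y)-\sum_jc_j(i)\mu^j(y)\Big).
$$
The matrix of the indicators of these sets has maximal minors in $\{0,\pm1\}$. By Cauchy--Binet, the determinant is thus at most $\|T\|_{r+1}\le\epsilon^2$ in absolute value. So
\begin{equation}\label{eq:rank}
T(i,y)=\sum_jc_j(i)\mu^j(y)+O(\epsilon^2).
\end{equation}
If $y\in S^j$ and $j'\ne j$, then $0\le\mu^{j'}(y)\le4\epsilon$ and $c_{j'}(i)\ge-O(\epsilon)$. Hence $T(i,y)\ge c_j(i)\mu^j(y)-(K\epsilon)^2$ for some $K=O(1)$. Together with $T\ge0$ this gives
$$
T(i,y)\ge(c_j(i)-K\epsilon)_+\,(\mu^j(y)-K\epsilon)_+\qquad(y\in S^j).
$$
Write the right side as $u^j(i)v^j(y)$, where $v^j$ is the probability vector proportional to $(\mu^j-K\epsilon)_+\mathbf1_{S^j}$. Then $v^j=\mu^j+O(\epsilon)$ and $u^j=c_j+O(\epsilon)$. The remainder $R$ is nonnegative because the $S^j$ are disjoint, and $\|R\|_1=O(\epsilon)$ by \eqref{eq:rank}. Finally, $v_{t-1}^ju_t^j\ge1-O(\epsilon_{t-1}+\epsilon_t)$ by \eqref{eq:leak}. Take $\sigma_t=C(\epsilon_{t-1}+\epsilon_t)$.
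\end{proof}

\begin{lemma}[typical words are tame]\label{l:main}
For every $\rho\in\M_k$ there is a partition of $\Theta$ into at most $\ell^C$ cells such that, with $\rho$-probability at least $1-1/N$, every nonempty subword of $X_{1..N}$ is $C$-tame on every cell.
\end{lemma}
\begin{proof}
For a positive matrix $Q$ and a positive vector $h$, let $Q^h$ be the stochastic matrix with entries $Q(i,y)h(y)/(Qh)(i)$. Note that $(QQ')^h=Q^{Q'h}(Q')^h$. Call $h$ {\em balanced} if $\max h\le N\min h$, and for nonempty $w$ put
$$
\tau_r(\theta,w):=\sup_{h\text{ balanced}}\|(\theta_w)^h\|_r\le1.
$$
By \eqref{eq:ratio}, $\tau_r$ is submultiplicative in $w$. So the set $\Lang^r_\theta$ that consists of the empty word and of the words with $\tau_r(\theta,w)>1-1/\ell$ is hereditary. The set $\Lang_\theta^{k+1}$ contains only the empty word, while $\Lang_\theta^1$ contains all words.

Apply Lemma~\ref{l:clock} to $\Lang^r_\theta$ for $r=1,\dots,k$, and intersect the $k$ partitions. Assume that the sample satisfies all $k$ conclusions; this has probability at least $1-1/N$. Refining the partition as we go, we prove the following for $r=k+1,k,\dots,1$:
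\begin{quote}
for every $\theta^0\in\Theta$, every nonempty subword $w\in\Lang^r_{\theta^0}$ of $X_{1..N}$ is tame on the cell of $\theta^0$.
\end{quote}
For $r=k+1$ there is nothing to prove, and for $r=1$ this is the lemma. The passage from $r+1$ to $r$ uses Lemmas~\ref{l:tame} and~\ref{l:sum} in a number of rounds bounded by an absolute constant. So the levels can be fixed in advance and stay below an absolute multiple of $k$, the partitions do not depend on the sample, and the final one has at most $\ell^C$ cells.

Assume the statement for $r+1$, and fix $\theta^0$ and $w\in\Lang^r_{\theta^0}$. Below, $B$ always denotes the current cell of $\theta^0$, and $\eta:=\ell^{-10}$.

\smallskip
{\em Step 1: blocks.} Parse $w$ from the left into shortest words outside $\Lang^{r+1}_{\theta^0}$ and a remainder. Each of these shortest words is a word of $\Lang^{r+1}_{\theta^0}$ followed by a letter. Group them into blocks of $\lceil4\ell^2\rceil$, and attach what is left to the last block. If there are fewer than five blocks, (T1) finishes the proof. Otherwise $w=w_0w_1\cdots w_{L+1}$ with $L\ge3$, where
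$$
\tau_{r+1}(\theta^0,w_t)\le(1-1/\ell)^{4\ell^2}\le N^{-4}.
$$
By (T1), all the blocks $w_t$ are tame after a refinement. Write
$$
\theta_{w_t}(i,y)=\theta^0_{w_t}(i,y)\exp\big(\lambda_t+g_t(i,y)\big),\qquad g_t(1,1)=0.
$$
The functions $\lambda_t$ and $g_t(i,y)$ of $\theta$ are tame. The latter vanish at $\theta^0$, and are bounded by $4\ell$ by \eqref{eq:ratio}. After one more refinement, $|g_t(i,y)|\le\eta$ on $B$.

Choose a balanced $h_{L+1}$ with $\|(\theta^0_w)^{h_{L+1}}\|_r>1-1/\ell$. Put $h_{t-1}=\theta^0_{w_t}h_t$ and $T_t=(\theta^0_{w_t})^{h_t}$. All the $h_t$ are balanced, so Lemma~\ref{l:jets} applies to the $T_t$. Let $T_t^\theta(i,y)=T_t(i,y)e^{g_t(i,y)}$, and $T^\theta_{s,t}=T^\theta_{s+1}\cdots T^\theta_t$ for $0\le s<t\le L$. Then
\begin{equation}\label{eq:gauge}
\theta_{w_{s+1}\cdots w_t}=e^{\lambda_{s+1}+\dots+\lambda_t}\diag(h_s)\,T^\theta_{s,t}\,\diag(h_t)^{-1}.
\end{equation}
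By \eqref{eq:ratio} and \eqref{eq:gauge}, all entries of the stochastic matrices $T^{\theta^0}_{s,t}$ are at least $1/(kN^4)$. By \eqref{eq:gauge} and (T1), it is enough to prove that the functions $\log T^\theta_{0,L}(i,y)$ are tame after a refinement.

\smallskip
{\em Step 2: labelled paths.} Realize the chain with transition matrices $T_t$ as follows. At step $t$, from the state $i$, with probability $u_t^j(i)$ it takes the {\em label} $j$ and draws the next state from $v_t^j$. Otherwise it takes the label $*$ and moves according to $R_t$. The {\em weight} at $\theta$ of a labelled path with states $y_t$ is its probability multiplied by $\exp\sum_tg_t(y_{t-1},y_t)$. The entries of $T^\theta_{s,t}$ are sums of weights.

A {\em run} of $j$ over $(s,t]$ is a stretch of steps $s+1,\dots,t$ that all have the label $j\ne*$. Its weight, for given end states, is the sum over the interior states. Under $\theta^0$ the interior states of a run are independent, the one at time $q$ having law proportional to $v_q^j(\cdot)u_{q+1}^j(\cdot)$. Let $Y_0,\dots,Y_L$ be independent with these laws, and put
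$$
x^j(t):=\log\E\exp\sum_{q=1}^tg_q(Y_{q-1},Y_q),\qquad x^j(s,t):=x^j(t)-x^j(s).
$$
Clearly $|x^j(t-1,t)|\le\eta$. Deleting the terms $g_{s+1}$ and $g_t$, and using independence, we see that for every run of positive weight
\begin{equation}\label{eq:run}
\Big|\log\frac{\text{weight at }\theta}{\text{weight at }\theta^0}-x^j(s,t)\Big|\le4\eta.
\end{equation}
Indeed, both terms are within $2\eta$ of $\log\E\exp\sum_{q=s+2}^{t-1}g_q(Y_{q-1},Y_q)$.

Both terms in \eqref{eq:run} are tame. To see this, let the $g_q(i,y)$ be complex variables of modulus below $1/10$, and integrate out the $Y_q$ from right to left; a fixed end state is a degenerate $Y_q$. If $\E\psi(Y_q)=1$ and $|\psi-1|\le1/2$, then $\psi'(i):=\E[e^{g_q(i,Y_q)}\psi(Y_q)]$ satisfies $|\psi'-1|<1/6$. Hence $\psi'/\E\psi'(Y_{q-1})$ is again within $1/2$ of $1$. Starting from $\psi=1$, we express the expectation as a product of at most $L$ holomorphic factors within $1/6$ of $1$. Lemma~\ref{l:tame}(ii) applies to the sum of their logarithms.

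From a state that maximizes $u^j_{s+1}$, a run of $j$ over $(s,t]$ has probability at least $1-\sum\sigma_q\ge9/10$. By \eqref{eq:run}, its weight, summed over the final state, is at least $\frac12\exp x^j(s,t)$. In particular,
\begin{equation}\label{eq:lower}
\|T^\theta_{s,t}\|_1\ge\tfrac12\exp x^j(s,t)\qquad(1\le j\le r).
\end{equation}

\smallskip
{\em Step 3: a bound on determinants.} We claim that, for $\theta\in B$,
\begin{equation}\label{eq:det}
\|T^\theta_{s,t}\|_r\le2\exp\sum_{j=1}^rx^j(s,t).
\end{equation}
Apply Cauchy--Binet at each step and bound determinants by permanents. This bounds the left side by the total weight of the $r$-tuples of labelled paths that start from some $r$ distinct states and never occupy the same state at the same time.

Call a step {\em crowded} if two of the paths have the same label $j\ne*$. Call it {\em broken} if some path has the label $*$, or had a label $j\ne*$ at the previous step and now has another one. Let $U$ and $V$ be the numbers of crowded and of broken steps. The other steps form at most $U+V+1$ stretches, and on each stretch the paths are runs of the $r$ different labels.

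Discard all the non-collision constraints except the event $\mathcal A$ that no crowded step ends in a collision. This event does not involve the interior states of the stretches. Apply \eqref{eq:run} on the stretches, and the bounds $|g_q|,|x^j(q-1,q)|\le\eta$ elsewhere. The total weight is then at most
$$
\exp\Big(\sum_jx^j(s,t)\Big)\ \E\big[e^{6r\eta(U+V+1)}\mathbf1_{\mathcal A}\big],
$$
where the expectation is over $r$ independent labelled chains with the matrices $T_q$. Given the past and the current labels, a crowded step ends in a collision with probability at least $1/k$, since two states are drawn from the same $v_q^j$. As $e^{12r\eta}(1-1/k)\le1$, we get $\E[e^{12r\eta U}\mathbf1_{\mathcal A}]\le1$. Given the earlier labels, step $q$ is broken with probability at most $r\sigma_q$. So $\E e^{12r\eta V}\le\E2^V\le e^{1/10}$. The Cauchy--Schwarz inequality gives \eqref{eq:det}.

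\smallskip
{\em Step 4: no label is negligible.} We claim that, for all $\theta\in B$, all $j$ and all $s<t$,
\begin{equation}\label{eq:balance}
-1\le\log\|T^\theta_{s,t}\|_1-x^j(s,t)\le\ell^4.
\end{equation}
The lower bound follows from \eqref{eq:lower}. Suppose first that the word $w'=w_{s+1}\cdots w_t$ belongs to $\Lang^r_\theta$. Then $\|(\theta_{w'})^h\|_r\ge1/2$ for a balanced $h$, while $\|(\theta_{w'})^h\|_1=1$. By \eqref{eq:gauge}, $(\theta_{w'})^h$ is obtained by multiplying $T^\theta_{s,t}$ on each side by a positive diagonal matrix whose diagonal entries differ by a factor of at most $N^2$. Hence $\|T^\theta_{s,t}\|_1^r\le2N^{4r}\|T^\theta_{s,t}\|_r$. By \eqref{eq:det}, the $r$ differences in \eqref{eq:balance} have sum at most $O(\ell)$. Each is at least $-1$, so each is at most $O(\ell)$.

In general, $\theta$ and $\theta^0$ are in one class of Lemma~\ref{l:clock}. So $w$ is cut into at most $\ell^2$ pieces that are letters or words of $\Lang^r_\theta$. A block that does not lie inside a piece of the second kind contains the last letter of some piece. Thus there are at most $\ell^2$ such blocks, and for a single block the difference in \eqref{eq:balance} is at most $2\eta$. The other blocks of $(s,t]$ form at most $\ell^2$ groups to which the first case applies. Since $\|\cdot\|_1$ is submultiplicative and $x^j$ is additive, the difference is at most $O(\ell^3)\le\ell^4$.

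\smallskip
{\em Step 5: labels change rarely.} Fix $\theta\in B$ and states $i,y$. Draw a labelled path from $i$ at time $0$ to $y$ at time $L$, with probability proportional to its weight at $\theta$. Let $l_1,\dots,l_L$ be its labels. Cut it into {\em segments}, which are the maximal runs and the single steps labelled $*$, and let $\Sigma$ be their number. We claim that
\begin{equation}\label{eq:few}
\E\exp(\Sigma/\ell^9)\le3/2.
\end{equation}

The entries of $T_1^\theta$ and $T_L^\theta$ are at least $N^{-5}$. By the estimate preceding \eqref{eq:lower}, and by \eqref{eq:balance},
\begin{equation}\label{eq:stay}
\Pr(l_2=\dots=l_{L-1}=j)\ge\frac{N^{-10}\exp x^j(1,L-1)}{2\,\|T^\theta_{0,L}\|_1}\ge e^{-2\ell^4}.
\end{equation}
For given $l_1,\dots,l_t$ with $l_t=j$, the total weight of the first $t$ steps, as a function of the state at time $t$, is proportional to $v_t^j$ up to a factor in $[e^{-\eta},e^\eta]$. So there are numbers $q_t^j$, not depending on $l_1,\dots,l_{t-1}$, such that
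$$
q_t^j/2\le\Pr(l_{t+1}\ne j\mid l_1,\dots,l_t)\le2q_t^j\qquad\text{when }l_t=j.
$$
The lower bound and \eqref{eq:stay} give $\sum_{t=2}^{L-2}q_t^j\le4\ell^4$. Let $\Sigma_1$ be the number of $t<L$ with $l_t\ne*$ and $l_{t+1}\ne l_t$. The upper bound gives
$$
\E2^{\Sigma_1}\le4\prod_{t=2}^{L-2}\Big(1+2\sum_jq_t^j\Big)\le e^{O(\ell^4)}.
$$

Next, put $m=\lceil6\ell\rceil$ and mark off consecutive windows of $m$ steps in $(0,L]$. Given the path up to the start $t$ of a window, the probability that all labels in the window are $*$ is at most $e^{2\eta m}$ times the ratio of the largest entry of $R_{t+1}\cdots R_{t+m}$ to the smallest entry of $T_{t+1}\cdots T_{t+m}$. This is at most $e^{2\eta m}10^{-m}kN^4\le1/N$. So the number $\Sigma_2$ of such windows satisfies $\E2^{\Sigma_2}\le3$.

There are at most $\Sigma_1+1$ maximal runs, and at most $\Sigma_1+1$ maximal stretches of the label $*$. Such a stretch has fewer than $2m$ steps outside the windows that it contains. Thus $\Sigma\le3m(\Sigma_1+\Sigma_2+1)$, and by Cauchy--Schwarz $\E2^{\Sigma/(6m)}\le e^{O(\ell^4)}$. Jensen's inequality yields $\E\exp(\Sigma/\ell^9)\le e^{O(\ell^{-4})}$, which proves \eqref{eq:few}.

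\smallskip
{\em Step 6: conclusion.} Describe a segment $p$ by its time interval $(s,t]$, its label and its two end states. For a segment of positive weight put
$$
F_p(\theta):=\log\frac{\text{weight of $p$ at }\theta}{\text{weight of $p$ at }\theta^0}-x^1(s,t).
$$
This function is tame by Steps 1 and 2, and $|F_p|\le\ell^4+2$ by \eqref{eq:run} and \eqref{eq:balance}. Grouping the paths by their set $S$ of segments, we obtain
$$
e^{-x^1(0,L)}\,T^\theta_{0,L}(i,y)=\sum_Sc_S\exp\sum_{p\in S}F_p(\theta),
$$
where $c_S$ is the weight of the group at $\theta^0$. By \eqref{eq:few}, Lemma~\ref{l:sum} applies. So $\log T^\theta_{0,L}(i,y)$ is tame after a refinement, and the induction step is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:net}]
The conclusion \eqref{eq:net} for a larger $M$ implies it for a smaller one, and $\log M\ge2$. So, at the cost of changing $C$, we may assume that $\log M$ exceeds a sufficiently large polynomial in $k|A|$. Put $N=M^{10}$.

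A probability vector $(p_1,\dots,p_s)$ can be rounded to $(\lfloor(N-s)p_i\rfloor+1)/N$, with the missing mass added to one entry. This multiplies each entry by at least $1-s/N$. For each $\xi\in\M_k$ fix a source, round $\pi$ and the transition law from each state in this way, and let $\tilde\xi$ be the process of the resulting element of $\Theta$. Then $\tilde\xi(w)\ge(1-D/N)^{|w|+1}\xi(w)$. Hence, for $t\le M$,
\begin{equation}\label{eq:round}
\xi\le2\tilde\xi\ \text{ on }A^t,\qquad\sum_{w\in A^t}|\tilde\xi(w)-\xi(w)|\le M^{-8}.
\end{equation}

For $\theta\in\Theta$ let $\Lambda_\theta(w)=\log(\rho_\theta(w)/\tilde\rho(w))$. Both $\rho_\theta(ww')/\rho_\theta(w)$ and $\rho_\theta(w')$ are averages of the entries of $\theta_{w'}\mathbf1$. By \eqref{eq:ratio},
\begin{equation}\label{eq:quasi}
|\Lambda_\theta(ww')-\Lambda_\theta(w)-\Lambda_\theta(w')|\le2\ell.
\end{equation}
Also $|\Lambda_\theta|\le\ell$ on letters. By stationarity, each subword of the sample has law $\rho$. Markov's inequality and \eqref{eq:round} show that, except with probability $M^2/N$, we have $\Lambda_\theta\le(D+2)\ell$ on all subwords of $X_{1..M}$, for all $\theta\in\Theta$.

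Let $\Lang_\theta$ be the set of words on all of whose subwords $|\Lambda_\theta|\le\ell^2$. Intersect the partition of Lemma~\ref{l:clock} for these sets with that of Lemma~\ref{l:main}, and refine twice. Suppose that the sample satisfies the last bound on $\Lambda_\theta$ and the conclusions of both lemmas.

Let $w$ be a nonempty subword of $X_{1..M}$ with $\Lambda_\theta(w)\ge-\ell$. The upper bound on $\Lambda_\theta$ and \eqref{eq:quasi} show that $\Lambda_\theta\ge-(2D+9)\ell$ on all subwords of $w$. So $w\in\Lang_\theta$. By Lemma~\ref{l:clock} and \eqref{eq:quasi}, $|\Lambda_{\theta'}(w)|\le\ell^5$ for every $\theta'$ in the class of $\theta$. The function $\theta'\mapsto\Lambda_{\theta'}(w)$ is tame after the first refinement, by (T2). After the second it oscillates by at most $\ell^{-10}$ on the cell of $\theta$. If instead $\Lambda_\theta(w)<-\ell$, then $\rho_\theta(w)<\tilde\rho(w)/N$. In both cases,
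\begin{equation}\label{eq:cell}
\rho_\theta(w)\le2\rho_{\theta'}(w)+\tilde\rho(w)/N\qquad\text{for }\theta,\theta'\text{ in the same cell.}
\end{equation}

For each cell that contains the rounded source of some element of $H$, put one such element into $H'$. Let $\xi'$ be the element chosen for the cell of $\xi$. Then $|H'|\le\ell^C\le M/5$. By \eqref{eq:round} and \eqref{eq:cell}, $\xi(w)\le4\xi'(w)+\Delta(w)$, where
$$
\Delta(w):=4\sum_{\zeta\in H'}|\tilde\zeta(w)-\zeta(w)|+2\tilde\rho(w)/N.
$$
The sum of $\Delta$ over $A^t$ is at most $M^{-7}$ for each $t\le M$. By Markov's inequality, $\Delta(w)\le\rho(w)/M$ for all subwords of $X_{1..M}$, except with probability $M^{-4}$. The exceptional probabilities add up to less than $1/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:error}]
The lower bound holds because the two error probabilities of any test at $\rho\in H_0$ and $\xi\in H_1$ have sum at least $\ov_n(\rho,\xi)$.

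Let $\rho\in H_i$, and apply Theorem~\ref{th:net} with $H=H_{1-i}$ and $M=\lceil8n/\delta\rceil$. If the test errs, then $\sup_{\xi\in H}\xi(X_{1..n})\ge\rho(X_{1..n})$. When \eqref{eq:net} holds, this implies $\xi'(X_{1..n})\ge\rho(X_{1..n})/5$ for some $\xi'\in H'$. By \eqref{eq:five}, the probability of error is at most $1/M+5\delta(\log M)^C$, which is of the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
The lower bound follows from Theorem~\ref{th:error}. For the upper bound we may assume $m<\infty$. Cut the sample into $q$ blocks of length $m$. Say that $\rho$ {\em beats} $\xi$ if $\rho(w)>\xi(w)$ for more than half of the blocks $w$. The test outputs $0$ if some element of $H_0$ beats all elements of $H_1$, and outputs $1$ otherwise. Two processes cannot beat each other. So the answer is correct whenever the true process $\rho\in H_i$ beats all elements of $H_{1-i}$.

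Apply Theorem~\ref{th:net} with $H=H_{1-i}$ and $M=\lceil8qm/\alpha\rceil$. If \eqref{eq:net} holds and $\rho$ does not beat $\xi$, then at least $q/2$ blocks belong to
$$
E_{\xi'}:=\{w\in A^m:\xi'(w)\ge\rho(w)/5\}.
$$
Fix a stationary source for $\rho$. Call its state $z$ {\em light} if $\pi(z)<\alpha/(12k)$, and {\em heavy} otherwise. By Markov's inequality, the probability that $q/4$ or more blocks start in light states is at most $\alpha/3$. Given the past, a block that starts in a heavy state belongs to $E_{\xi'}$ with probability at most $5\delta_m\cdot12k/\alpha\le1/8$, by \eqref{eq:five}. By Hoeffding's inequality, there are $q/4$ or more such blocks in $E_{\xi'}$ with probability at most $e^{-q/32}$. Thus the error is at most
$$
1/M+\alpha/3+(\log M)^Ce^{-q/32}.
$$
This is at most $\alpha$ for a suitable $q=O(\log\log8m+\log(1/\alpha))$.

The two bounds show that all $n(\alpha)$ are finite if and only if $\delta_n\to0$. The functions $\ov_n$ are continuous on the compact set $\cl H_0\times\cl H_1$. They decrease to a limit that vanishes exactly at the mutually singular pairs. By Dini's theorem, $\delta_n\to0$ if and only if all pairs in this set are singular. Finally, distinct ergodic processes are singular, so two finite mixtures of ergodic processes are singular if and only if they share no component.
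\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take stationary sources $\theta,\theta'$ for $\rho\in H_0$ and $\xi\in H_1$, and delete the states of probability zero. Put $K=k^2$ and $m=\lceil2\epsilon^{-1}\log K\rceil$. On pairs of states define the weights
$$
Q\big((i,i'),(y,y')\big):=\sum_{w\in A^m}\sqrt{\theta_w(i,y)\,\theta'_w(i',y')}\le1.
$$
Consider a cycle of $s$ steps through $(i,i')$ whose weights have product $\omega$. Going round it $t$ times shows that $\sqrt{\pi(i)\pi'(i')}\,\omega^t\le\bc_{tsm}(\rho,\xi)$. Letting $t\to\infty$ gives $\omega\le e^{-\epsilon sm}$.

A path of $q$ steps decomposes into cycles and fewer than $K$ other steps. Since the square root is subadditive, $\bc_{qm}$ is at most the total weight of such paths. Hence
$$
\bc_{qm}(\rho,\xi)\le K^{q+1}e^{-\epsilon m(q-K)}\le Ke^{\epsilon mK}e^{-\epsilon qm/2}.
$$
As $\epsilon m=O(1)$, we get $\delta_n\le e^{C-\epsilon n/2}$ for all $n$. For $\epsilon n\ge2C$, Theorem~\ref{th:error} bounds the error by
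$$
e^{C-\epsilon n/2}\big(2\epsilon n\log(8/\epsilon)\big)^C,
$$
which is at most $\alpha$ in the stated range of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Use the letters $\pm1$, and let $\E_0$ be expectation under $\rho_0$. Fix a large integer $m$. For $2/m\le p\le1/2$ put $\lambda=1-p$ and $b=(p/m)^{1/4}$. Let $Z_t$ be the symmetric stationary Markov chain on $\{\pm1\}$ with $\E Z_tZ_{t+1}=\lambda$. Given $Z$, let the $X_t$ be independent with means $bZ_t$. This defines an ergodic process $\xi_p\in\M_2$, whose density with respect to $\rho_0$ on $n$ letters is $f_{p,n}(x)=\E\prod_{t\le n}(1+bZ_tx_t)$.

For two such processes, $\E_0f_{p,n}f_{p',n}=\E\prod_t(1+bb'U_t)$, where $U_t=Z_tZ'_t$ is a symmetric chain with correlation $\lambda\lambda'$. Its odd moments vanish. For $t_1<\dots<t_{2s}$ the mean of $U_{t_1}\cdots U_{t_{2s}}$ is $\prod_i(\lambda\lambda')^{t_{2i}-t_{2i-1}}$. Expanding the product, we get for $p'\le p$
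\begin{equation}\label{eq:second}
\E_0f_{p,n}f_{p',n}\le\exp\Big((bb')^2\sum_{1\le s<t\le n}(\lambda\lambda')^{t-s}\Big)\le\exp\Big(\frac nm\sqrt{\frac{p'}p}\,\Big).
\end{equation}

We now bound $\beta(\rho_0,\xi_p)$ from below. Let $f$ be the density of the next $m$ letters under $\xi_p$, given any past. Only the initial law of $Z$ has changed, so $f\le2f_{p,m}$, and $\E_0f^2\le4e$ by \eqref{eq:second}. Put
$$
V=\sum_{1\le s<t\le m}\lambda^{2(t-s)},\qquad F(x)=V^{-1/2}\sum_{1\le s<t\le m}\lambda^{t-s}x_sx_t.
$$
The terms with $t-s\le1/p$ give $V\ge m/(64p)$. The mean of $Z_sZ_t$ does not depend on the initial law, so $\E_0(f-1)F=b^2\sqrt V\ge1/8$. Bonami's inequality \cite{Bonami:70} states that $\|F\|_4\le3\|F\|_2$ for a polynomial of degree two in independent fair signs; here $\|F\|_2=1$, the norms being those of $L^4(\rho_0)$ and $L^2(\rho_0)$. By H\"older's inequality,
$$
1/8\le\|\sqrt f-1\|_2\,\|\sqrt f+1\|_4\,\|F\|_4\le9\,\|\sqrt f-1\|_2.
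$$
Thus $\E_0\sqrt f\le1-c_0$ for an absolute $c_0>0$. Conditioning block by block, we obtain
\begin{equation}\label{eq:decay}
\bc_n(\rho_0,\xi_p)\le(1-c_0)^{\lfloor n/m\rfloor},\qquad\text{so that}\quad\beta(\rho_0,\xi_p)\ge c_0/m.
\end{equation}

Take $m=\lfloor c_0/\epsilon\rfloor$, $J=\lfloor\sqrt{\log m}\rfloor$ and $p_j=J^{-2j}$ for $1\le j\le J$. These values lie in $[2/m,1/2]$ when $\epsilon$ is small. Let $H_1=\{\xi_{p_1},\dots,\xi_{p_J}\}$ and $n=\lfloor\frac12m\log J\rfloor$. By \eqref{eq:second},
$$
\E_0\Big(\frac1J\sum_jf_{p_j,n}-1\Big)^2\le J^{-1/2}+\exp\Big(\frac{\log J}{2J}\Big)-1,
$$
which tends to $0$ with $\epsilon$. So the uniform mixture over $H_1$ is within $o(1)$ of $\rho_0$ in total variation on $n$ letters, and every test has error greater than $1/4$. By \eqref{eq:decay}, $\delta_n\le(\log n)^{-c}$, which proves the last assertion. We also get that $n(1/4)$ is at least a constant times $\epsilon^{-1}\log\log(1/\epsilon)$.

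Finally, add to $H_1$ a biased coin $\xi$ with $\beta(\rho_0,\xi)=\epsilon$. Then $\ov_n(\rho_0,\xi)\ge e^{-2\epsilon n}/2$ for every $n$, so $n(\alpha)\ge\log(1/(4\alpha))/(2\epsilon)$. The two lower bounds together give the first assertion.
\end{proof}

\end{document}
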